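# Exact Distributed Projection of I.I.D. Vectors onto a Simplex Takes Four Rounds of Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto a simplex is a basic subroutine of large-scale optimization. Dai and Chen distribute it using one round of communication, exploiting the sparsity that i.i.d. entries produce. We determine how much communication further rounds can save. The $n$ entries are $L$-bit integers drawn i.i.d. from an arbitrary unknown distribution, which may depend on $n$. They are split evenly among $k\ge2$ cores that broadcast simultaneously. Every core must find the exact threshold of the projection, except with a small constant probability. Suppose that $k$ and $L\ge 3\log_2 n$ are polylogarithmic in $n$. In the worst case over distributions, the optimal message lengths for one, two and three rounds are $n$, $n^{2/7}$ and $n^{2/25}$, up to polylogarithmic factors. With four rounds, polylogarithmic messages suffice. For projections with at most $S$ nonzero entries, the same bounds hold with $S$ in place of $n$. The upper bounds rest on a distribution-free anti-concentration theorem for the threshold.

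## 1 Introduction

For $d\in\mathbb R^n$ and $b>0$, we study the problem of computing

$$
v^*=\operatorname*{argmin}_{v\in\Delta_b}\|v-d\|_2,\qquad 
\Delta_b=\Big\{v\ge 0:\ \sum_{i=1}^n v_i=b\Big\},
$$

when the entries of $d$ are spread over $k$ cores. The solution has the form $v_i^*=(d_i-\tau)_+$ for a single number $\tau$, called the *pivot* (Held et al. 1974). A core that knows $\tau$ can write down its part of $v^*$.

### 1.1 Applications

Projection onto an $\ell_1$ ball reduces to this problem, so it arises in every step of projected gradient methods for the Lasso (Duchi et al. 2008). It is also used in linear programming decoding (Wasson et al. 2019). When the iterate is distributed, each projection forces the cores to synchronize, and both the number of rounds and the length of the messages matter.

### 1.2 Contributions

Dai and Chen (2022) let each core project its own block and then gather the entries that survive. For a fixed input density and fixed $b$, they prove that the projection has $o(n)$ nonzero entries with probability tending to one. For uniform entries their method gathers $O(\sqrt{kn})$ entries on average. It always communicates at least the whole support of $v^*$.

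We ask what the i.i.d. assumption alone allows. Call a message *of size $B$* if it has $B$ bits up to a factor polynomial in $k$ and the word length $L$. Assume $L\ge3\log_2n$ and allow a small constant failure probability. In the worst case over distributions, the largest support that messages of size $B$ can handle is

$$
B\ \text{ in one round},\qquad B^{7/2}\ \text{ in two},\qquad B^{25/2}\ \text{ in three},
$$

and four rounds handle every support size. Theorem 2 gives a deterministic algorithm that does not know the distribution. Theorem 3 gives matching lower bounds against randomized protocols that do know it and may send arbitrary messages. Thus a one-round method cannot in general avoid a cost proportional to the support, whereas a four-round method does not need sparsity at all.

Most earlier work counts arithmetic operations or iterations (Michelot 1986, Cominetti et al. 2014, Condat 2016, Liu et al. 2026). Besides the method of Dai and Chen, parallel approaches include sort-and-scan (Wasson et al. 2019) and an iterative gossip method (Iutzeler and Condat 2018). Bracketing by quantiles, as in selection algorithms (Munro and Paterson 1980), gives messages of $n^{O(1/r)}$ numbers in $r$ rounds. The closest lower bound we know concerns the median, which needs $\Omega(\log\log n)$ rounds of polylogarithmic messages even when a worst-case input is partitioned at random (Chakrabarti et al. 2016). To our knowledge, neither a constant-round algorithm with polylogarithmic messages nor a multi-round lower bound was known for our problem.

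We borrow three ideas. Using one's own block as a model for the others comes from distributed estimation (Shamir et al. 2014, Jordan et al. 2019). Our anti-concentration proof adapts the chain argument of Erdős (1945). The last step of the lower bound is a pointer-chasing argument in the style of Nisan and Wigderson (1993).

Section 2 sets out the model and the anti-concentration theorem. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background and Model

### 2.1 Communication Model

The entries $d_1,\dots,d_n$ are i.i.d. from a distribution $\mu$ on $\{0,\dots,2^L-1\}$, where $2^L\ge n$. The scaling factor $b$ is a positive integer known to all cores. Each of the $k\ge2$ cores holds a fixed block of $n/k$ entries.

In a *round*, all cores simultaneously broadcast one message each. A message may depend on the sender's block and on earlier rounds. Local computation is free. After the last round, every core must output $\tau$.

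Let $s=|\{i:d_i>\tau\}|$ be the number of *active* entries, and let $\sigma=\min\{s,n-s\}$. For $0<\varepsilon<1$, a protocol is *$(S,\varepsilon)$-reliable* if for all $\mu$ and $b$,

$$
P(\sigma\le S\text{ and some core does not output }\tau)\le\varepsilon .
$$

Taking $S=n$ removes the sparsity restriction.

We write $x\lesssim y$ if $x\le (kL/\varepsilon)^{C}y$ for an absolute constant $C$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. The symbols $O$ and $\Omega$ hide only absolute constants.

### 2.2 Properties of Simplex Projection

Put

$$
N(t)=|\{i:d_i\ge t\}|,\qquad g(t)=\sum_i(d_i-t)_+=\int_t^\infty N(u)\,du .
$$

The pivot is the unique solution of $g(\tau)=b$, and it is an integer multiple of $1/s$. Let $N_j$ and $g_j$ be the corresponding functions of block $j$. Let $\#_j(I)$ count the entries of block $j$ in an interval $I$, and put $\nu=n\mu$.

**Proposition 1.** *Let $\Lambda=C_1(L+\log(k/\varepsilon))$ for a large absolute constant $C_1$. With probability at least $1-\varepsilon/2$, all cores $i,j$ and all intervals $I$ satisfy*

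$$
|\#_j(I)-\#_i(I)|\le\Lambda\sqrt{1+\#_i(I)},\qquad 1+\#_j(I)\approx1+\nu(I).
$$

We call such an input *regular*.

### 2.3 Anti-Concentration of the Pivot

An accurate estimate of $\tau$ is useful only if few entries lie within its error. An arbitrary $\mu$ can have tight clusters at every scale, but we show that the pivot is unlikely to land in one.

For $h$ an integer power of two, define the *shell* $\mathcal S_h=(\tau+h,\tau+2h]$. Call $(h,a)$ a *source* if

$$
1\le a\le\min\{\nu(\mathcal S_h),\ \nu(-\infty,\tau],\ s\}.
$$

Informally, the number of entries in this shell fluctuates by at least about $\sqrt a$, and each one moves the pivot by about $h/s$. Write $m(\delta)=\nu[\tau-\delta,\tau+\delta]$.

**Theorem 1.** *Let $K=C_2L^5/\varepsilon$ for a large absolute constant $C_2$. For all $\mu$ and $b$ as in Section 2.1, the following holds with probability at least $1-\varepsilon/2$. For every source $(h,a)$ and all $\delta,R$ with $\delta\ge h/s$ and $K\delta\le R\le h\sqrt a/s$,*

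$$
m(\delta)\le 1+K\,\frac{\delta}{R}\,\nu(\tau,\tau+R]. \tag{1}
$$

We apply the theorem twice. If many entries lie near $\tau$, then (1) forces many to lie just above it, and these form a source at a much finer scale. This resembles the improvement from $n^{-1/2}$ to $n^{-3/2}$ in the Littlewood–Offord problem with distinct coefficients (Sárközy and Szemerédi 1965).

## 3 Parallel Algorithms

### 3.1 Knots and Windows

Core $j$ *publishes a knot* $p$ by broadcasting $(p,g_j(p),N_j(p))$. Core $i$ then estimates $g_j(t)$ by

$$
\hat g_{ij}(t,p)=g_i(t)+\big(g_j(p)-g_i(p)\big)+\big(N_j(p)-N_i(p)\big)(p-t),
$$

with tolerance

$$
E_i(t,p)=\Lambda\left|\int_t^p\sqrt{1+|N_i(u)-N_i(p)|}\;du\right| .
$$

The estimation error is the integral from $t$ to $p$ of $(N_j(u)-N_j(p))-(N_i(u)-N_i(p))$. On a regular input its absolute value is therefore at most $E_i(t,p)$. Hence $g_i^-\le g\le g_i^+$, where

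$$
g_i^-(t)=\sum_j\max_p\big(\hat g_{ij}(t,p)-E_i(t,p)\big),\qquad
g_i^+(t)=\sum_j\min_p\big(\hat g_{ij}(t,p)+E_i(t,p)\big),
$$

and $p$ ranges over all knots published so far by core $j$.

The *window* of core $i$ runs from $\sup\{t:g_i^-(t)>b\}$ to $\inf\{t:g_i^+(t)<b\}$. We move both endpoints strictly outward to the next multiples of $2^{-4L}$ and intersect with $[0,2^L]$. On a regular input with $\sigma\ge1$, every window contains $\tau$ and has its right endpoint above $\tau$. Windows can only shrink as knots accumulate.

The knots of core $j$ cut the line into closed pieces, and they will always include its smallest and largest entries. A bounded piece $[p,p']$ has no entry of block $j$ in its interior exactly when $g_j(p)=g_j(p')+N_j(p')(p'-p)$. Call $t$ *resolved* if, for every $j$, it lies in a piece with no interior entry of block $j$. All cores know the resolved points and the exact value of $g$ on them.

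### 3.2 Window Refinement

Let $B_0=\lceil(kL/\varepsilon)^c\rceil$ for a large absolute constant $c$. An entry is an *anchor* if its position in its sorted block, counted from either end, is a power of two.

**Algorithm 1: Window Refinement, at core $j$**

*Input:* block $j$, scaling factor $b$, number of rounds $r\le4$, integer $B\ge B_0$.
*Output:* $\tau$ or FAIL.

1. In round 1, publish the following knots. (If $B>n$, publish all entries instead and go to line 3.)
   - The entries at positions $\lceil(1+1/B)^i\rceil$, $i\ge0$, counted from either end of the sorted block.
   - The points $q-2^{\ell}i/B$, for every anchor $q$ and all integers $0\le i\le B$ and $|\ell|\le L$.
2. In each of rounds $2,\dots,r$, compute the window $W$ and let $e=\#_j(W)$. If $W$ is empty, publish nothing. Otherwise:
   - Before the last round, publish $B+1$ equally spaced points of $W$, including its endpoints, and every $\lceil e/B\rceil$-th of the $e$ entries in sorted order.
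   - In the last round, publish the endpoints of $W$ and, if $e\le BB_0$, all $e$ entries.
3. Return a resolved $t$ with $g(t)=b$ if there is one. Otherwise return FAIL.

Let $e_i$ be the largest value of $e$ over the windows formed after round $i<r$.

**Proposition 2.** *Suppose that the input is regular, the conclusion of Theorem 1 holds, and $\sigma>B\ge B_0$. Then*

$$
e_1\lesssim1+\frac{\sigma}{B^{5/2}}+\frac{\sqrt\sigma}{B},\qquad
e_2\lesssim1+\frac{\sqrt\sigma}{B^{21/4}}+\frac{\sigma^{1/4}}{B^{9/2}},\qquad
e_3\lesssim1 .
$$

The following informal calculation explains the exponents. Take $\sigma=s$, with the active entries at distance about 1 from $\tau$. A first-round piece has length $1/B$ and holds $s/B$ entries, so the first window has length $s^{-1/2}B^{-3/2}$. The pivot is spread over a length $s^{-1/2}$ inside such a piece, which leaves $e_1=s/B^{5/2}$ entries. The second round shrinks the window by the factor $\sqrt{e_1}/(sB^{3/2})$, which leaves $\sqrt s/B^{21/4}$ entries. The last round can afford $B$ entries.

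Accordingly, set

$$
\beta_1=1,\qquad\beta_2=7/2,\qquad\beta_3=25/2 .
$$

**Theorem 2.** *In the model of Section 2.1, Algorithm 1 uses messages of $\lesssim B$ bits and never returns a wrong pivot. It is $(B^{\beta_r},\varepsilon)$-reliable for $r=1,2,3$, and $(n,\varepsilon)$-reliable for $r=4$.*

All cores detect a failure together, so they can fall back on the method of Dai and Chen.

## 4 Lower Bounds

### 4.1 A Hard Distribution

Fix $r\in\{1,2,3\}$ and let $B$ be a large power of 16. Put $n_\ell=B^{\beta_\ell}$ and $S_0=n_r$.

The *level-1 cells* are the $B$ equal subintervals of $[0,1]$. If $r=1$, there is a single *target* $[0,1]$, of length $\lambda=1$. If $r\ge2$, each level-1 cell contains a concentric target of length $\lambda=S_0^{-1/2}$. For $2\le\ell\le r$, each target is cut into $n_\ell/B$ equal *level-$\ell$ cells*. Thus level $\ell$ has $n_\ell$ cells and the levels are nested. Let $h_\ell$ be half the length of a level-$\ell$ cell.

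Each entry independently receives a label and then a value, as in Table 1.

**Table 1.** The hard distribution.

| Label | Probability | Value |
|---|---|---|
| a cell $C$ of level $\ell$ | $S_0/(n\,n_\ell)$ | uniform on the two endpoints and the midpoint of $C$ |
| one | $S_0/n$ | $1$ |
| outlier | $1/n$ | described below |
| zero | the remainder | $0$ |

Let $b=(c_1+5)S_0$, where $c_1$ is a large absolute integer. Let $\bar g(t)$ be $n-1$ times the mean of $(d_1-t)_+$, conditional on $d_1$ not being an outlier. An outlier chooses a uniformly random target $T$, with center $t_T$. Its value is uniform on the multiples of $h_r$ within distance $c_1\lambda S_0$ of

$$
o_T=b+t_T-\bar g(t_T).
$$

This value exceeds 1, because $\bar g\le4S_0$ on $[0,1]$. Dividing $b$ and all values by $h_r$ makes them integers of size $O(S_0^{5/2})$.

### 4.2 The Path to the Pivot

Call the first $\lfloor k/2\rfloor$ cores Alice and the others Bob. Alice *owns* the odd levels and Bob the even levels. For each cell $C$, pair up the entries with label $C$ held by its owner, in index order. A pair is *hidden* if its average is the midpoint $x$ of $C$. Let $M_C$ be the number of hidden pairs.

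A hidden pair of level $\ell$ is *split*, meaning equal to $\{x-h_\ell,x+h_\ell\}$, with probability $2/3$. Otherwise it equals $\{x,x\}$. Splitting a pair adds to $g$ the function

$$
\varphi_C(t)=(h_\ell-|t-x|)_+ ,
$$

which vanishes outside $C$. If $Z_C$ counts the split pairs and $g^{(0)}$ is the function obtained with no pair split, then

$$
g=g^{(0)}+\sum_C Z_C\,\varphi_C .
$$

Let $\mathcal F$ record all labels, which pairs are hidden, and all values except those of outliers and hidden pairs. Call $\mathcal F$ *good* if:

1. there is exactly one outlier, and Bob holds it;
2. at least $S_0/2$ labels are "one", and at most $5S_0$ labels differ from "zero";
3. $M_C\le S_0/16$ for all cells, and $M_C\ge S_0/(40n_\ell)$ for all cells of each level $\ell<r$.

Given a good $\mathcal F$, the outlier's value $Z_0$ and the variables $Z_C\sim\mathrm{Bin}(M_C,2/3)$ are independent. We regard $Z_0$ as level 0.

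Define a *path* as follows, writing $\tau_\ell$ for the solution of $g^{(\ell)}(t)=b$. For $\ell=1,\dots,r$, let $C_\ell$ be the level-$\ell$ cell with $M_{C_\ell}\ge1$ whose midpoint is within $h_\ell/2$ of $\tau_{\ell-1}$. Put $Z_\ell=Z_{C_\ell}$ and $g^{(\ell)}=g^{(\ell-1)}+Z_\ell\varphi_{C_\ell}$. If there is no such cell, the path stops. It is *complete* if $C_r$ exists.

**Proposition 3.** *For sufficiently large $B$ and $n\ge5S_0$, the following hold.*

*(a) Fix a good $\mathcal F$, a level $\ell\le r$, and the values $Z_0,\dots,Z_{\ell-2}$. Each level-$\ell$ cell equals $C_\ell$ with probability $O(1/B)$.*

*(b) Fix a good $\mathcal F$ and values $Z_0,\dots,Z_{r-1}$ for which the path is complete. Then $\tau$ is a strictly increasing function of $Z_r$.*

*(c) With probability $\Omega(1)$, $\mathcal F$ is good and the path is complete.*

Each player's data therefore decide which of the other player's variables matters next. Following this path costs one round per level.

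**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0,C_0>0$ with the following property. Let $r\in\{1,2,3\}$, $C_0\le S\le n$ and $L\ge3\log_2n$. There exist $\mu$ and $b$ such that every randomized $r$-round protocol with messages of at most $c_0S^{1/\beta_r}/k$ bits satisfies*

$$
P(s\le S\text{ and some core does not output }\tau)\ge\varepsilon_0 .
$$

*This holds even if the protocol is designed for $\mu$.*

### 4.3 Summary of Results

Taking $B=\max\{B_0,\lceil S^{1/\beta_r}\rceil\}$ in Theorem 2, or $B=B_0$ when $r=4$, gives Table 2.

**Table 2.** Bits per message for $(S,\varepsilon)$-reliable protocols, where $\varepsilon<\varepsilon_0$, $C_0\le S\le n$ and $L\ge3\log_2n$.

| Rounds | Lower bound | Upper bound |
|---|---|---|
| 1 | $\Omega(S/k)$ | $S\,(kL/\varepsilon)^{O(1)}$ |
| 2 | $\Omega(S^{2/7}/k)$ | $S^{2/7}(kL/\varepsilon)^{O(1)}$ |
| 3 | $\Omega(S^{2/25}/k)$ | $S^{2/25}(kL/\varepsilon)^{O(1)}$ |
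| 4 | | $(kL/\varepsilon)^{O(1)}$ |

The case $S=n$ gives the statement in the title.

**Corollary 1.** *Fix $\varepsilon<\varepsilon_0$, and let $k\ge2$ and $L\ge3\log_2n$ be polylogarithmic in $n$. With polylogarithmic messages, four rounds are necessary and sufficient to compute the exact pivot with probability at least $1-\varepsilon$ for all $\mu$ and $b$.*

## 5 Conclusion

We have determined the trade-off between rounds and message length for exact projection of i.i.d. vectors, up to factors polynomial in $k$ and $L$. Sparsity governs the cost for three rounds, with exponents $1$, $2/7$ and $2/25$, and plays no role from the fourth round on.

These are asymptotic statements about communication. The hidden factors are large, and we do not claim a practical speedup. The hard distributions depend on $n$, and the lower bounds are not claimed for a fixed benchmark such as the uniform distribution. The sharp trade-off when $k$ is a power of $n$ remains open.

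## References

Chakrabarti A, Cormode G, McGregor A (2016) Robust lower bounds for communication and stream computation. *Theory of Computing* 12.

Cominetti R, Mascarenhas WF, Silva PJS (2014) A Newton's method for the continuous quadratic knapsack problem. *Mathematical Programming Computation* 6.

Condat L (2016) Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming* 158.

Dai Y, Chen C (2022) Sparsity-exploiting distributed projections onto a simplex. arXiv:2204.08153.

Duchi J, Shalev-Shwartz S, Singer Y, Chandra T (2008) Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *ICML*.

Erdős P (1945) On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.

Held M, Wolfe P, Crowder HP (1974) Validation of subgradient optimization. *Mathematical Programming* 6.

Iutzeler F, Condat L (2018) Distributed projection on the simplex and $\ell_1$ ball via ADMM and gossip. *IEEE Signal Processing Letters* 25.

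Jordan MI, Lee JD, Yang Y (2019) Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* 114.

Liu YJ, Xie P, Yang C (2026) Dynamic-threshold algorithms for the continuous quadratic knapsack problem: Reset mechanisms and complexity. arXiv:2608.00740.

Michelot C (1986) A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications* 50.

Munro JI, Paterson MS (1980) Selection and sorting with limited storage. *Theoretical Computer Science* 12.

Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Sárközy A, Szemerédi E (1965) Über ein Problem von Erdős und Moser. *Acta Arithmetica* 11.

Shamir O, Srebro N, Zhang T (2014) Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

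Wasson M, Milicevic M, Draper SC, Gulak G (2019) Hardware-based linear program decoding with the alternating direction method of multipliers. *IEEE Transactions on Signal Processing* 67.

## Appendix A: Mathematical Proofs

We use the following observation throughout. An integer above $\tau$ exceeds it by at least $1/n\ge2^{-L}$. So if $\tau\ge0$, only the $2L+1$ shells with $2^{-L-1}\le h\le2^{L-1}$ can have positive mass.

### Proof of Proposition 1

Put $\Lambda_0=\Lambda/6$ and $x=\nu(I)/k$. At most $2^{2L}$ intervals need to be considered. By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon/2$,

$$
|\#_j(I)-x|\le\sqrt{\Lambda_0x}+\Lambda_0\le x/2+3\Lambda_0/2\qquad\text{for all }j,I .
$$

This gives the second assertion, and also $x\le3\Lambda_0(1+\#_i(I))$. The first assertion follows by the triangle inequality. ∎

### Proof of Theorem 1

Let $\kappa=K/8$. Consider powers of two $h\in[2^{-L-1},2^{L-1}]$ and $\bar s,\ell,e,u\in[1,n]$ with $2\ell\le\bar s$ and $\kappa u\le6\ell$. There are $O(L^5)$ such tuples. Put $\delta'=uh/\bar s$ and $R'=6\ell h/\bar s$. Call the input *bad* for the tuple if

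$$
\bar s\le s<2\bar s,\quad \min\{\nu(\mathcal S_h),\nu(-\infty,\tau]\}\ge\ell^2,\quad m(\delta')\ge e,\quad \nu(\tau,\tau+R']\le\frac{eR'}{\kappa\delta'} .
$$

If (1) fails, then $m(\delta)>1$. Choose the powers of two so that

$$
\bar s\le s<2\bar s,\qquad \delta\le\delta'\le2\delta,\qquad R/2<R'\le R,\qquad e\le m(\delta)<2e .
$$

Then $\kappa u\le6\ell\le\sqrt a$, so the tuple is admissible, and the input is bad for it. It therefore suffices to show that the input is bad for a fixed tuple with probability $O(1/\kappa)$.

Partition the line into intervals $Q=[x,x+h/2)$. Fix one of them and put

$$
A^-=(-\infty,x+h/2),\qquad A^+=(x+h,x+5h/2).
$$

A bad input with $\tau\in Q$ requires $\nu(A^-),\nu(A^+)\ge\ell^2$, so assume this. At most $3n$ intervals $Q$ qualify.

Write $\mu$ as a mixture in which its conditional laws on $A^-$ and $A^+$ each have weight $\ell^2/n$. Call an entry *free* if it is drawn from one of these two components. The number $M$ of free entries is binomial with mean $2\ell^2$, so $P(M<\ell^2)\le\exp(-\ell^2/4)$.

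The multiset of free entries can be generated as follows. Draw $y_1^\pm,\dots,y_M^\pm$ independently from the two components, draw $J\sim\mathrm{Bin}(M,1/2)$, and use

$$
y_1^+,\dots,y_J^+,\ y_{J+1}^-,\dots,y_M^- .
$$

Condition on everything except $J$, with $M\ge\ell^2$. Let $G_j$ and $t_j$ be the function $g$ and the pivot when $J=j$. Both are nondecreasing in $j$. Call $j$ *bad* if the resulting input is bad and $t_j\in Q$.

**Claim 1.** *Any $2\ell+1$ consecutive indices include at most $120\ell/\kappa$ bad ones.*

*Proof.* Increasing $j$ by one raises $G_j$ by an amount in $[h/2,5h/2]$ at every point of $Q$. Let $j<j'\le j+2\ell$ be bad. On $(t_j,t_{j'})$, the absolute slope of $G_{j'}$ lies between $\bar s$ and $2\bar s+2\ell\le3\bar s$. Hence

$$
\frac{(j'-j)h}{6\bar s}\le t_{j'}-t_j\le\frac{5\ell h}{\bar s}.
$$

Let $j_0$ be the first bad index in the range. At most $7u$ bad indices in the range have $t_j\le t_{j_0}+\delta'$. For each of the others, $[t_j-\delta',t_j+\delta']$ has mass at least $e$ and lies in $(t_{j_0},t_{j_0}+R']$, because $u\le\ell$. No point lies in more than $13u$ of these intervals. Since $j_0$ is bad, the number of bad indices is at most

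$$
7u+13u\cdot\frac{6\ell}{\kappa u}\le\frac{120\ell}{\kappa}.\qquad\square
$$

**Claim 2.** *If $j$ is bad and $|j'-j|\le\ell$, then $t_{j'}\in Q^+:=(x-3h,x+5h/2)$.*

*Proof.* Free entries do not affect $g$ at $x+5h/2$, so $G_{j'}=G_j<b$ there. At $t_j-3h$ we have $G_j\ge b+3h\bar s$, and changing one free entry alters the value by less than $6h$. Since $2\ell\le\bar s$, it follows that $G_{j'}>b$ there. □

Next, because $\ell\le\sqrt M$,

$$
P(J=j)=O(1/\ell)\,P(|J-j|\le\ell).
$$

To see this, assume by symmetry that $j\ge M/2$. Each of $j-1,\dots,j-\ell$ either is at least as likely as $j$, or lies within $\sqrt M$ of $M/2$. In the latter case its probability is within a constant factor of the largest one.

Summing over bad $j$ and using both claims gives

$$
P(J\text{ is bad})=O(1/\ell)\,E\big|\{j\text{ bad}:|j-J|\le\ell\}\big|=O(1/\kappa)\,P(t_J\in Q^+).
$$

Remove the conditioning and sum over $Q$. Each point lies in at most 11 of the intervals $Q^+$. So the input is bad with probability at most $O(1/\kappa)+3n\exp(-\ell^2/4)$. This is $O(1/\kappa)$, because $\ell\ge\kappa/6$ and $n\le2^L$. ∎

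### Lemmas for Proposition 2

The next three lemmas assume the hypotheses of Proposition 2. No factor hidden by $\lesssim$ depends on $B$ or on the constant $c$ in $B_0$. We choose $c$ last, so that each of the finitely many estimates below of the form $x\lesssim y/\sqrt B$ implies $x\le y$. Recall that $s\ge\sigma>B$.

After a given round, let $w$ be the least number such that every core has a knot in $(\tau,\tau+w]$.

**Lemma 1.** *There is a source $(\rho,a_0)$ with $a_0\le\sigma$ and*

$$
a_0\approx\sigma,\qquad\nu(\tau,\tau+\rho]\lesssim\sigma,\qquad N(\tau+\rho)\gtrsim s .
$$

*After round 1, $w\le4\rho/B$ and $\nu(\tau,\tau+w)\lesssim\sigma/B$.*

*Proof.* Let block $j$ have $s_j$ active and $z_j$ inactive entries. By regularity both are positive, and $s_j\gtrsim s$. Let $q_j$ be its smallest anchor above $\tau$.

The anchor whose position from the top is in $(s_j/2,s_j]$ shows that $q_j$ exists and $N_j(q_j)\ge s_j/2$. Moreover, either there is an anchor whose position from the bottom is in $(z_j,2z_j]$, or $s_j<z_j$. In both cases $\#_j(\tau,q_j)\le\min\{s_j,z_j\}\le\sigma$. With $q=\max_jq_j$, regularity gives

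$$
\nu(\tau,q)\lesssim\sigma,\qquad V:=\nu[q,\infty)\gtrsim s .
$$

The shells with $2h\ge q-\tau$ cover $[q,\infty)$. Let $\rho$ be the least such $h$ with $\nu(\mathcal S_h)\ge\min\{\sigma,V\}/(4L+2)$. The preceding ones have total mass at most $\min\{\sigma,V\}/2$. Hence $\nu(\tau,\tau+\rho]\lesssim\sigma$ and $\nu(\tau+\rho,\infty)\ge V/2$. By regularity, $N(\tau+\rho)\gtrsim s$, and

$$
a_0=\min\{\nu(\mathcal S_\rho),\nu(-\infty,\tau],\sigma\}\approx\sigma .
$$

Choose $\ell$ with $2^{\ell-1}<q_j-\tau\le2^\ell$. One of the knots $q_j-2^\ell i/B$ lies in $(\tau,\tau+2^\ell/B]$, and $2^\ell\le4\rho$. This bounds $w$.

Finally, consecutive published positions $x<x'$ satisfy $x'-x\le x/B+1$. So core $j$ has at most $\min\{s_j,z_j\}/B+1$ entries strictly between $\tau$ and its next knot. Apply regularity to the core that attains $w$. ∎

Define

$$
R_0=\frac{\rho\sqrt{a_0}}{s}\approx\frac{\rho\sqrt\sigma}{s},\qquad
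\delta_*=\frac{R_0}{s},\qquad A=\nu(\tau,\tau+R_0]\lesssim\sigma .
$$

Let $\delta_i$ be the least number, not smaller than $\delta_*$, such that all windows after round $i$ lie in $[\tau-\delta_i,\tau+\delta_i]$.

**Lemma 2.** *With $w$ taken after round $i$,*

$$
\delta_i\lesssim\delta_*+\frac1s\int_0^w\sqrt{1+\nu[\tau+x,\tau+w)}\;dx. \tag{2}
$$

*Consequently, with $w$ taken after round 1, and for $i+1<r$,*

$$
\delta_1\lesssim\delta_*+\frac{w\sqrt{\sigma/B}}{s}\lesssim\delta_*+\frac{R_0}{B^{3/2}},\qquad
\delta_{i+1}\lesssim\delta_*+\frac{\delta_i}{Bs}\sqrt{1+\frac{m(\delta_i)}B}. \tag{3}
$$

*Proof.* Let $p_j$ be the first knot of core $j$ above $\tau$. Fix a core $i'$ and put $E(t)=\sum_jE_{i'}(t,p_j)$. Then $|g_{i'}^\pm-g|\le2E$. By regularity, $E(\tau)$ is $\lesssim$ the integral in (2). In particular, $E(\tau)\lesssim\rho\sqrt s$.

For $u<\tau$ we have $|N_{i'}(u)-N_{i'}(p_j)|\le N(u)$ and $N(u)\ge s$. Thus

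$$
g_{i'}^-(\tau-\delta)-b\ge\int_{\tau-\delta}^\tau\Big(N(u)-2k\Lambda\sqrt{1+N(u)}\Big)du-2E(\tau)\ge\frac{s\delta}2-2E(\tau).
$$

For $u>\tau$ the same difference is at most $s$. So for $\delta\le\rho$,

$$
b-g_{i'}^+(\tau+\delta)\ge\delta\Big(N(\tau+\rho)-2k\Lambda\sqrt{1+s}\Big)-2E(\tau).
$$

By Lemma 1, both right-hand sides are positive for some $\delta\lesssim E(\tau)/s\lesssim\rho/\sqrt s$, and this $\delta$ is at most $\rho$. Rounding the endpoints adds at most $2^{-4L}\le\delta_*$. This proves (2).

The first bound in (3) now follows from Lemma 1. In round $i+1$, the equally spaced knots give $w\le2\delta_i/B$. The published entries and regularity give $\nu(\tau,\tau+w)\lesssim1+m(\delta_i)/B$. This proves the second bound. ∎

By (3), every $\delta_i$ lies in $[\delta_*,R_0/K]$. Theorem 1 for the source $(\rho,a_0)$ gives

$$
m(\delta)\le1+KA\delta/R_0\qquad(\rho/s\le\delta\le R_0/K). \tag{4}
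$$

In particular, $m(\delta_i)\le1+A\lesssim\sigma$. By regularity, $e_i\lesssim1+m(\delta_i)$. Proposition 2 is therefore immediate if $A<4$, and we assume $A\ge4$ from now on.

For any source $(h,a)$, Theorem 1 also gives

$$
m(\delta)\lesssim1+(\delta/R)\,m(R)\qquad(h/s\le\delta\le R\le h\sqrt a/s). \tag{5}
$$

When $R<K\delta$, this follows from the monotonicity of $m$. Put $\gamma=s/\sqrt{\sigma A}$, and note that $\gamma\gtrsim1$.

**Lemma 3.** *Let $0<\theta\le1$ and $y\ge\theta\rho/s$. If $m(\delta)\lesssim1+D\delta$ on $[\theta\rho/s,y]$, then $m(\delta)\lesssim1+D\delta(1+\theta\gamma)$ on $[\delta_*,y]$. In particular,*

$$
m(\delta)\lesssim\delta/\delta_*\qquad(\delta_*\le\delta\le R_0/K). \tag{6}
$$

*Proof.* By (4), $m(R_0/(2K))\le1+A/2\le3A/4$. So $(\tau+R_0/(2K),\tau+R_0]$ has mass at least $A/4$. It is covered by $O(\log K)$ shells. Since $A\lesssim\sigma\approx a_0$, one of these shells gives a source $(h,a)$ with $R_0/(4K)<h<R_0$ and $a\approx A$.

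Hence (5) holds whenever $\delta_*\le\delta\le R\le R_1$, where

$$
R_1=\max\{\delta_*,\,h\sqrt a/s\}\approx\delta_*\sqrt A .
$$

Put $x=\theta\rho/s$, so that $x/R_1\approx\theta\gamma$. Only $\delta<x$ needs proof. If $\delta\ge R_1$, then

$$
m(\delta)\le m(x)\lesssim1+D\delta\,x/R_1 .
$$

If $\delta<R_1$, apply (5) with $R=\min\{x,R_1\}$ to get

$$
m(\delta)\lesssim1+(\delta/R)(1+Dx)\lesssim1+D\delta\max\{1,x/R_1\}.
$$

For (6), use (4) with $\theta=1$ and $D=A/R_0$. Then $D\gamma=\sqrt{A/\sigma}\,/\delta_*\lesssim1/\delta_*$. ∎

### Proof of Proposition 2

It suffices to bound $m(\delta_i)$. In this proof, $w$ refers to round 1.

**Claim 1.** $m(\delta_1)\lesssim m_1:=1+\sigma/B^{5/2}+\sqrt\sigma/B$.

*Proof. Case 1: $w>R_0$.* Lemma 1 gives $A\lesssim\sigma/B$. Apply (4) at $\max\{\delta_1,\rho/s\}$ and use (3) to get

$$
m(\delta_1)\lesssim1+(\sigma/B)(B^{-3/2}+\sigma^{-1/2})=m_1 .
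$$

*Case 2: $w\le R_0\sqrt{B/\sigma}$.* By (3), $\delta_1\lesssim\delta_*$. So $m(\delta_1)\lesssim1$ by (6).

*Case 3: $R_0\sqrt{B/\sigma}<w\le R_0$.* Here $\delta_1\lesssim w\sqrt{\sigma/B}/s\le\rho/s$, so (4) gives $m(\delta_1)\lesssim1+A/\sqrt\sigma$. This suffices if $A\le\sigma/B$.

Suppose that $A>\sigma/B$. We have $w\gtrsim\rho\sqrt B/s$ and $\delta_1\lesssim w/\sqrt{sB}$, so both $\rho/s$ and $\delta_1$ are at most $w/(2K)$. Apply (1) to the source $(\rho,a_0)$ with $R=w/2$. By Lemma 1, this gives

$$
m(\delta)\lesssim1+\frac{\sigma\delta}{Bw}\qquad(\rho/s\le\delta\le w/(2K)).
$$

Lemma 3 with $\theta=1$ then yields

$$
m(\delta_1)\lesssim1+\frac{\sigma}{Bw}\cdot\frac{w\sqrt{\sigma/B}}{s}\cdot\frac{s}{\sqrt{\sigma A}}
=1+\frac{\sigma}{B^{3/2}\sqrt A}\le1+\frac{\sqrt\sigma}{B}.\qquad\square
$$

**Claim 2.** $m(\delta_2)\lesssim1+\sqrt{m_1}/B^4$.

*Proof.* Let $a_h=\nu(\mathcal S_h\cap(\tau,\tau+w))$. By subadditivity of the square root, the integral in (2) for round 1 is at most $w+2\sum_hh\sqrt{a_h}$. The sum has at most $2L+1$ nonzero terms.

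*Case 1: $h\sqrt{a_h}\le\rho$ for all $h$.* Then $\delta_1\lesssim\rho/s$. By (3), $\delta_2\lesssim\delta_*+\rho\sqrt\sigma/s^2\lesssim\delta_*$. So $m(\delta_2)\lesssim1$ by (6).

*Case 2: $h\sqrt{a_h}>\rho$ for some $h$.* Then $h<w\le4\rho/B$ and $1<a_h\lesssim\sigma/B$. So $a_h\le a_0$, and $(h,a_h)$ is a source. Also $w>h>\rho/\sqrt\sigma\ge R_0$, so $A\lesssim\sigma/B$.

Apply (5) to this source with $R=\rho/s$, and combine it with (4). With $D=A/R_0$, we obtain

$$
m(\delta)\lesssim1+D\delta\qquad(4\rho/(Bs)\le\delta\le R_0/K).
$$

Now $D=A/(s\delta_*)\lesssim1/(B\delta_*)$ and $D\gamma\lesssim1/\delta_*$. Lemma 3 with $\theta=4/B$ therefore gives

$$
m(\delta_2)\lesssim1+\frac{\delta_2}{B\delta_*} .
$$

Finally, (3), Claim 1 and $m(\delta_1)\lesssim\sigma$ give $\delta_2\lesssim\delta_*(1+\sqrt{m_1}/B^3)$. □

These two claims give the bounds on $e_1$ and $e_2$. For $e_3$, note that (3) and $m(\delta_i)\lesssim\sigma$ imply $\delta_{i+1}\lesssim\delta_*+\delta_i\sqrt\sigma/s$. Starting from $\delta_1\le R_0=s\delta_*$, we obtain $\delta_2\lesssim\sqrt\sigma\,\delta_*$ and then $\delta_3\lesssim\delta_*$. By (6), $m(\delta_3)\lesssim1$. ∎

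### Proof of Theorem 2

A returned value solves $g(t)=b$, so it is the pivot. The case $B>n$ is immediate. Otherwise each knot takes $O(L)$ bits, and a core publishes $O(BL^2+BB_0)$ knots per round.

Round 1 publishes the $B+1$ largest and $B+1$ smallest entries of each block, or the whole block if it is smaller. So $\tau$ is resolved whenever $\sigma\le B$. This settles $r=1$.

With probability at least $1-\varepsilon$, the conclusions of Proposition 1 and Theorem 1 both hold. On that event, if $\sigma>B$, Proposition 2 gives:

- $e_1\lesssim B$ when $\sigma\le B^{7/2}$;
- $e_2\lesssim B$ when $\sigma\le B^{25/2}$;
- $e_3\lesssim1$ for every $\sigma$.

In each case $e_{r-1}\le BB_0$. Every core then publishes the endpoints of a window containing $\tau$, together with all its entries in that window. Hence $\tau$ is resolved. ∎

### Proof of Proposition 3

Let $\mathcal F$ be good. However the hidden pairs are split, the resulting function has absolute slope at least $S_0/2$ on $(-\infty,1)$, and at most $5S_0$ on $(0,1)$. Since $Z_C\le S_0/16$,

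$$
\text{adding or removing }Z_C\varphi_C\text{ at level }\ell\text{ moves a root lying in }C\text{ by at most }h_\ell/8 . \tag{7}
$$

If $C_\ell$ exists, then $\tau_\ell$ is therefore within $5h_\ell/8$ of its midpoint, for every value of $Z_\ell$. At such points $\varphi_{C_\ell}\ge3h_\ell/8$. Hence

$$
\text{increasing }Z_\ell\text{ by one raises }\tau_\ell\text{ by at least }h_\ell/(14S_0). \tag{8}
$$

*Part (a).* Take first $\ell=1$. The event $C_1=C$ confines $Z_0$ to an interval of length at most $5S_0/B$, determined by $\mathcal F$ and $C$. If $r=1$, this interval has probability $O(1/B)$. If $r\ge2$, the points $o_T$ are at least $S_0/B$ apart, and $c_1\lambda S_0\le S_0/B$. So the interval meets the ranges of only $O(1)$ of the $B$ targets.

Now consider $C_{\ell+1}$ for $1\le\ell<r$. By (8), at most $1+14S_0h_{\ell+1}/h_\ell$ values of $Z_\ell$ lead to a given cell. Each has probability $O(\sqrt{n_\ell/S_0})$, by the lower bound on $M_{C_\ell}$. The total is

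$$
O\Big(\sqrt{n_\ell/S_0}+\sqrt{S_0n_\ell}\;h_{\ell+1}/h_\ell\Big).
$$

The first term is at most $B^{-5/4}$. The second equals $1/B$ in both possible cases:

- For $\ell=1$, we have $n_1=B$ and $h_2/h_1=S_0^{-1/2}B^{-3/2}$.
- For $\ell=2$ and $r=3$, we have $\sqrt{S_0n_2}=B^8$ and $h_3/h_2=B^{-9}$.

*Part (b).* The point $\tau_\ell$ is interior to both $C_\ell$ and $C_{\ell+1}$, so the cells of the path are nested. Thus $\tau_r$ is interior to all of them, and every other $\varphi_C$ vanishes there. It follows that $\tau=\tau_r$, and (8) applies.

*Part (c).* With probability $\Omega(1)$ there is exactly one outlier and Bob holds it. Condition on this, on its index, and on its target $T$.

Let $X$ be the set of points of $T$ that lie within $h_\ell/4$ of the midpoint of a level-$\ell$ cell for every $\ell\le r$, and whose level-$r$ cell has $M_C\ge1$.

If $\mathcal F$ is good and $\tau\in X$, then the path is complete. To see this, keep only the terms $Z_C\varphi_C$ of the $r$ cells containing $\tau$. The root is still $\tau$. By (7), removing the terms of levels $r,r-1,\dots,\ell$ moves it by at most $\sum_{i\ge\ell}h_i/8\le h_\ell/4$. By induction on $\ell$, the path selects exactly these cells.

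The midpoint conditions keep at least $1/16$ of $T$. The owner of level $r$ has at least $n/3-1$ entries other than the outlier, and each receives a given level-$r$ label with probability $1/(n-1)$. So each level-$r$ cell has $M_C\ge1$ with probability $\Omega(1)$. Hence the length of $X$ satisfies $E|X|\ge c_2\lambda$, where $c_2>0$ does not depend on $c_1$.

Let $\tilde g$ be $g$ without the outlier, and put $\psi(t)=b+t-\tilde g(t)$. For $t\in[0,1]$, we have $\tau=t$ exactly when $Z_0=\psi(t)$. The variable $\psi(t_T)$ has mean $o_T$ and variance at most $4S_0\le4(\lambda S_0)^2$.

Let $\mathcal E$ be the event that $\mathcal F$ is good and $|\psi(t_T)-o_T|\le(c_1-3)\lambda S_0$. For $\ell<r$ we have $S_0/n_\ell\ge B^{5/2}$, so Chernoff bounds show that $\mathcal F$ is good with probability $1-o(1)$ as $B\to\infty$. By Chebyshev's inequality, $P(\mathcal E)\ge1-c_2/2$ for large $c_1$ and $B$. Therefore $E[|X|\mathbf 1_{\mathcal E}]\ge c_2\lambda/2$.

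On $\mathcal E$, the slope of $\psi$ lies in $[S_0/2,5S_0]$, so $\psi(T)$ lies within distance $c_1\lambda S_0$ of $o_T$. The set $X$ consists of $2|X|/h_r$ intervals of length $h_r/2$. The image of each contains at least $S_0/8$ multiples of $h_r$. The variable $Z_0$ is independent of the other entries and uniform on at most $3c_1\lambda S_0/h_r$ points. Hence

$$
P(\mathcal E\text{ and }\tau\in X)\ge\frac{E[|X|\mathbf 1_{\mathcal E}]}{12c_1\lambda}\ge\frac{c_2}{24c_1}.\qquad∎
$$

### Proof of Theorem 3

Take the largest power $B$ of 16 with $5B^{\beta_r}\le S$, so that $B=\Omega(S^{1/\beta_r})$. Use the distribution of Section 4.1, scaled to integers. For large $C_0$ its values are below $n^3\le2^L$. A good $\mathcal F$ implies $s\le5S_0\le S$ whenever the path is complete, since then $\tau>0$.

Fix the protocol's random choices and a good $\mathcal F$. The remaining inputs of Alice and Bob are independent. Extend the protocol so that in round $\ell$ the owner of level $\ell-1$ also announces $Z_{\ell-1}$, unless the path has stopped.

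Let $H_\ell$ be the extended transcript of the first $\ell$ rounds. It determines $C_1,\dots,C_\ell$, so each announcement is possible. Its entropy is at most

$$
\Gamma=O(c_0B+\log B).
$$

The inputs that produce a given transcript form a product set. So the two players' inputs remain independent given $H_\ell$.

For a level-$\ell$ cell $C$, let $\xi_C$ be the total variation distance between the law of $Z_C$ given $H_\ell$ and its original binomial law. The $Z_C$ are independent, so Pinsker's inequality and the chain rule for mutual information give

$$
\sum_{C\text{ of level }\ell}E\,\xi_C^2\le\sum_{C\text{ of level }\ell}I(Z_C;H_\ell)\le\Gamma. \tag{9}
$$

Put $\eta_\ell=E\,\xi_{C_\ell}$, where $\xi_{C_\ell}=0$ if $\ell=0$ or the path has stopped.

**Claim.** $\eta_\ell\le\eta_{\ell-1}+O(\sqrt{\Gamma/B})$.

*Proof.* Condition on $H_{\ell-1}$. In round $\ell$, the broadcasts of the player who does not own level $\ell$ are independent of the owner's input. So each $\xi_C$ at level $\ell$ depends only on the owner's broadcasts. The cell $C_\ell$ depends only on $Z_{\ell-1}$, which the other player holds. Hence $C_\ell$ is conditionally independent of the $\xi_C$.

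Let $q_C$ be the probability that $C_\ell=C$ if $Z_{\ell-1}$ is drawn from its original law instead. Then $\sum_Cq_C\le1$, and $q_C=O(1/B)$ by Proposition 3(a). This change of law alters the expectation of a $[0,1]$-valued function by at most $\xi_{C_{\ell-1}}$. Therefore

$$
\eta_\ell\le\eta_{\ell-1}+E\sum_Cq_C\,\xi_C\le\eta_{\ell-1}+\Big(E\sum_Cq_C\,\xi_C^2\Big)^{1/2},
$$

and (9) completes the proof. □

Thus $\eta_r=O(\sqrt{\Gamma/B})$. Suppose that the path is complete, and consider a core of the player who does not own level $r$. Given $H_r$, its output is independent of $Z_r$. By Proposition 3(b), that output is correct for at most one value of $Z_r$.

Since $M_{C_r}\ge1$, no value has binomial probability above $2/3$. So the core errs with conditional probability at least $1/3-\xi_{C_r}$. Averaging over $H_r$, $\mathcal F$ and the protocol's random choices gives

$$
P(s\le S\text{ and some core errs})\ge\tfrac13\,P(\mathcal F\text{ is good and the path is complete})-O\big(\sqrt{\Gamma/B}\big).
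$$

By Proposition 3(c), the right-hand side is at least an absolute constant $\varepsilon_0>0$ when $c_0$ is small and $C_0$ is large. ∎
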